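# Chi-Squared Tests with Weakly Identified Nuisance Parameters: Symmetry and Non-Gaussian Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identification-robust tests for non-Gaussian simultaneous equations require the null hypothesis to fix every weakly identified parameter. We ask when such parameters can instead be estimated, with the usual reduction in degrees of freedom. We show that the squared distance from an isotropic Gaussian vector to a closed set is dominated by a noncentral $\chi^2_k$ variable, at every mean and noise level, if and only if the Laplacian of the squared distance function is at most $2k$. This holds with $k$ equal to the codimension for minimal varieties, and for every hypothesis stating that the mean has a given orthogonal symmetry in an unknown orientation. Minimum distance tests of such hypotheses keep their asymptotic size under arbitrarily weak identification, provided the limiting covariance shares the symmetry of the limiting mean. We apply this to independent shocks with $8+\delta$ bounded moments, drawn from a closed class in which only the normal law has zero excess kurtosis. The overidentification test based on asymmetric co-kurtosis, and a test for a single structural coefficient, are then uniformly valid with textbook critical values, however many shocks are Gaussian or nearly so. Co-skewness conditions can be added to the overidentification test at a cost of $K(K-1)/8$ extra degrees of freedom, where $K$ is the number of shocks.

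*Keywords:* Weak identification, subvector inference, specification testing, independent component analysis, minimal varieties.

## 1 Introduction

Non-Gaussian shocks can identify a system of equations, but the identification is weak when the shocks are close to Gaussian. Consider the model

$$Y=A^{-1}\epsilon, \tag{1}$$

where $A$ is an invertible $K\times K$ matrix and $\epsilon$ has independent components. If at most one component is Gaussian, $A$ is identified up to the order and scale of its rows (Comon, 1994). Lee and Mesters (2020) construct a score test of a fully specified value of $A$ that does not need this condition.

Two questions of applied interest do not specify $A$. The first is whether the independence restrictions are compatible with the data. The second concerns a single elasticity or impact coefficient. In both, the unspecified part of $A$ is a nuisance parameter that may be weakly identified, which the framework of Lee and Mesters excludes.

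The standard remedy is projection. One minimizes a robust statistic over the nuisance parameter and keeps the original critical value (Dufour and Taamouti, 2005). The *plug-in* test uses the same minimum but subtracts the number of estimated parameters from the degrees of freedom, so it rejects whenever projection does. Its usual justification requires a strongly identified nuisance parameter (Stock and Wright, 2000), and it can over-reject at singular points of the null hypothesis (Drton, 2009).

This paper shows that the plug-in test is valid for a large class of nonlinear hypotheses. There are three general results.

First, we attach a real number $\operatorname{df}(V)$ to every closed null set $V$ in a Gaussian location model. It is the smallest number of degrees of freedom for which a noncentral $\chi^2$ law bounds the likelihood ratio statistic at all means and noise levels (Theorem 1). For a smooth closed submanifold, $\operatorname{df}(V)$ equals the codimension exactly when the mean curvature vanishes. The size of the curvature plays no role.

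Second, $\operatorname{df}(V)$ equals the codimension whenever $V$ consists of the vectors fixed by some conjugate of a given subgroup of a compact orthogonal group (Theorem 2). These sets are typically singular and have unbounded curvature. The orientation of the symmetry is the nuisance parameter, and it loses identification at vectors that have additional symmetry.

Third, the bound carries over to minimum distance tests along sequences with any mixture of identification strengths, if the limiting covariance is invariant under that additional symmetry (Theorem 3).

Model (1) has this structure. Independence makes the second and fourth cumulants invariant under sign changes of the shocks. Identification fails when some shocks are Gaussian, and the whole distribution is then invariant under rotations of those shocks. We obtain uniformly valid plug-in tests of the specification and of single coefficients, over classes of shock distributions in which kurtosis detects non-Gaussianity (Theorem 4). Co-skewness restrictions are not symmetry restrictions, and for them we derive an explicit fractional correction.

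The paper relates to three literatures. In weak identification, the closest precedent is Guggenberger, Kleibergen, Mavroeidis and Chen (2012), who prove validity of the subvector Anderson–Rubin test in the homoskedastic linear IV model. Schott (1984) gives related bounds for tests of dimensionality. Those results concern the rank of a matrix, and the Gaussian rank bound is one case of Theorem 2. Andrews and Mikusheva (2016) introduced a geometric bound for general nonlinear hypotheses. It depends on the largest curvature of the null set, which is unbounded near the vertex of a curved cone. Chaudhuri and Zivot (2011) refine projection by a two-step method.

In non-Gaussian identification, moment conditions of the kind used here appear in Lanne and Luoto (2021) and Keweloh (2021). Mesters and Zwiernik (2024) use sign invariance of cumulants for identification. Hoesch, Lee and Mesters (2024) and Lee (2024) develop the robust score approach further. Hallin, Meintanis and Nordhausen (2024) test the independent components specification using an estimated unmixing matrix.

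Our tools come from geometry. Comparison theory for tubes around minimal submanifolds goes back to Heintze and Karcher (1978), and its versions for singular sets to Ambrosio and Soner (1996) and White (2016). Thompson (2016) derives moment and concentration bounds for Brownian motion from a bound on the Laplacian of the squared distance. Klartag (2018) proves the central $\chi^2$ bound for fibres of holomorphic maps. That symmetry forces minimality is classical (Hsiang and Lawson, 1971), and Bordemann, Choe and Hoppe (2021) show that determinantal varieties are minimal. Our contributions are the exact statistical criterion, its verification for all symmetry hypotheses including their singular points, and the resulting uniform inference.

Section 2 develops the general theory, Section 3 treats model (1), and Section 4 concludes. All proofs are in the appendices.

## 2 Plug-in testing with weakly identified nuisance parameters

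### 2.1 The degrees of freedom of a hypothesis

Let $W$ be a finite-dimensional Euclidean space and $Z$ a standard normal vector in $W$. We observe $X=\mu+\sigma Z$, with $\sigma$ known, and test $\mu\in V$ for a nonempty closed set $V$. The likelihood ratio statistic is $d_V^2(X)/\sigma^2$, where $d_V$ is the distance to $V$.

The function $d_V^2(x)-|x|^2$ is concave, so $d_V^2$ is twice differentiable almost everywhere. We write $\Delta$ for the Laplacian.

**Definition 1.** The *degrees of freedom* of $V$ are
$$\operatorname{df}(V)=\tfrac12\operatorname*{ess\,sup}_{x\in W}\Delta d_V^2(x).$$

For a linear subspace this is the codimension. More generally,

$$\operatorname{df}(V\times\mathbb R^i\times\{0\}^j)=\operatorname{df}(V)+j. \tag{2}$$

For real $k>0$, let $\chi^2_k(\lambda)$ denote a noncentral chi-squared variable. Let $q_k$ be the $1-a$ quantile of $\chi^2_k=\chi^2_k(0)$, for a fixed level $a\in(0,1)$.

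**Theorem 1.** *For every nonempty closed $V\subset W$ and real $k>0$, the following are equivalent.*

1. *$k\ge\operatorname{df}(V)$.*
2. *For all $\mu\in W$, $\sigma>0$ and $t\ge0$,*
$$\mathbb P\left(\frac{d_V^2(\mu+\sigma Z)}{\sigma^2}>t\right)\le\mathbb P\left(\chi^2_k\Big(\frac{d_V^2(\mu)}{\sigma^2}\Big)>t\right). \tag{3}$$

*In particular, if $k\ge\operatorname{df}(V)$, the critical value $q_k$ has level $a$ at every $\mu\in V$ and every $\sigma$.*

The equivalence concerns the whole family of bounds (3). We do not claim that $k\ge\operatorname{df}(V)$ is necessary when (3) is required only for $\mu\in V$.

The next result describes when the textbook count applies. A stationary $m$-varifold is the standard notion of a possibly singular minimal surface of dimension $m$. It is a nonzero Radon measure on pairs of a point and an $m$-plane, under which the divergence along the plane of every compactly supported smooth vector field integrates to zero.

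**Proposition 1.**

1. *If $V$ coincides near one of its points with a smooth submanifold of codimension $k$, then $\operatorname{df}(V)\ge k$. The inequality is strict if the mean curvature at that point is nonzero.*
2. *If $V$ is the support of a stationary $m$-varifold in $W$, then $\operatorname{df}(V)\le\dim W-m$.*

*Hence a properly embedded smooth submanifold without boundary, of codimension $k\ge1$, satisfies (3) for all $\mu,\sigma,t$ if and only if it is minimal.*

Some condition is needed even under the null. The cone $x_1^2+x_2^2=\delta^2x_3^2$ in $\mathbb R^3$ has codimension one, but at $\mu=0$ its statistic converges to $\chi_2^2$ as $\delta\to0$.

### 2.2 Symmetry in an unknown orientation

Let a Lie group $G$, with Lie algebra $\mathfrak g$, act linearly on $W$. Let $H\subset G$ be a compact subgroup. A superscript $H$ denotes the elements fixed by $H$. Put

$$D=W^H,\qquad V=G\cdot D,\qquad k=\dim W-\max_{v\in D}\dim(D+\mathfrak g v). \tag{4}$$

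Thus $\mu\in V$ says that $\mu$ is fixed by $gHg^{-1}$ for some unknown $g$. The number $k$ is the codimension of $V$. It equals the number of restrictions for known $g$, less the number of parameters in $g$ that are identified at a generic point.

**Theorem 2.** *If $G$ is compact and acts orthogonally, then $\operatorname{df}(V)=k$. Consequently, for $k\ge1$, the bound (3) holds with the textbook degrees of freedom, whether or not $g$ is identified.*

The reason is that the mean curvature of $V$ at $v\in D$ is fixed by $H$, so it lies in $D$. It is also normal to $D$, so it vanishes. The proof must additionally show that the singular points of $V$ do no harm.

**Example 1 (Rank).** Let $W$ be the space of $l\times(m+1)$ matrices, with $l>m$. Let $G=O(m+1)$ act on the right, and let $H$ change the sign of the first column. Then $V$ is the set of matrices of rank at most $m$, and $k=l-m$. This is the Gaussian bound behind the subvector Anderson–Rubin test. Other choices of $G$ and $H$ give hypotheses on the multilinear rank of a tensor, the eigenvalue multiplicities of a symmetric matrix, or the joint diagonalizability of several symmetric matrices.

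### 2.3 Asymptotic size

Now let $G$ be possibly noncompact. Let $\hat\mu_n$ estimate $\mu_n\in V$, with estimated asymptotic covariance $\hat\Omega_n$. The minimum distance statistic is

$$J_n=n\inf_{v\in V}(\hat\mu_n-v)'\hat\Omega_n^{-1}(\hat\mu_n-v), \tag{5}$$

and we set $J_n=0$ if $\hat\Omega_n$ is singular. The statistic is unchanged when $(\hat\mu_n,\hat\Omega_n)$ is replaced by $(g\hat\mu_n,g\hat\Omega_ng')$ with $g\in G$. We may therefore normalize so that $\mu_n\in D$.

**Assumption 1.** Along a sequence of null distributions, after such a normalization:

1. $\mu_n\in D$ converges to some $\mu_0$, $\sqrt n(\hat\mu_n-\mu_n)\rightsquigarrow\mathcal N(0,\Omega)$, and $\hat\Omega_n\to\Omega\succ0$ in probability.
2. The stabilizer $G_*=\{g\in G:g\mu_0=\mu_0\}$ is compact. It has an open subgroup $G_0$ such that $g\Omega g'=\Omega$ for all $g\in G_0$. Moreover, $H=H_0H_1$ for closed subgroups $H_0$ and $H_1$, where $H_0\subset G_0$ and the elements of $H_1$ commute with those of $G_0$.

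The simplest case of part 2 is $G_0=G_*$ and $H_0=H$: the limiting covariance has every symmetry of the limiting mean. This is automatic when $\Omega$ is an equivariant function of $\mu_0$. The more general form accommodates skewed shocks in Section 3. Nothing is assumed about the rates at which the coordinates of $\mu_n$ converge.

**Theorem 3.** *Let $V$ and $k\ge1$ be given by (4). Under Assumption 1,*
$$\limsup_{n\to\infty}\mathbb P(J_n>q_k)\le a.$$
*If every subsequence of null distributions has a further subsequence satisfying Assumption 1, the test has asymptotic size at most $a$.*

**Example 2 (Identification through heteroskedasticity).** Consider $R\ge2$ independent Gaussian samples in $\mathbb R^K$, with sample shares bounded away from zero. Their covariances $\mu=(\Sigma_1,\dots,\Sigma_R)$ range over a compact set of positive definite matrices. Use the sample covariances for $\hat\mu_n$ and the Gaussian formula for $\hat\Omega_n$.

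The symmetries below preserve $\Sigma_1$. The normalizing matrices and their inverses can therefore be taken bounded, and stabilizers are compact. Since $\Omega$ is equivariant, Theorem 3 gives asymptotic size control in three problems.

- With $G=O(K)$ and $H$ the sign changes, the null is common principal components (Flury, 1984), and $k=(R-1)K(K-1)/2$.
- With $G=GL(K)$, the same $H$ and $R\ge3$, the null is a constant impact matrix (Rigobon, 2003), and $k=(R-2)K(K-1)/2$.
- With $G=\{g:c'g=c'\}$ and $H$ generated by one reflection in $G$, the null is that some shock has an impact vector orthogonal to a given $c\neq0$. Here $k=(R-2)(K-1)+1$.

With two regimes, a single relative impact coefficient can thus be tested against $\chi^2_1$ in a system of any size, however small the variance changes are. See Lewis (2022) for the weak identification problem in this model.

## 3 Plug-in non-Gaussian inference

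### 3.1 Hypotheses and test statistics

We observe $n$ independent copies of $Y$ from model (1), with $K\ge2$. Let $\Sigma$, $\kappa_3$ and $\kappa_4$ be its cumulant tensors of orders two, three and four. The group $GL(K)$ acts linearly on them through $Y\mapsto gY$. We consider three null sets.

**Specification.** Here $\mu=(\Sigma,\kappa_4)$. The set $V_S$ requires that, for some invertible $g$, every second or fourth cumulant of $gY$ in which some index occurs an odd number of times is zero. Model (1) implies this with $g=A$, whether or not the shocks are symmetric.

**One coefficient.** Fix $c\ne0$. The null hypothesis is that some column $b$ of $A^{-1}$ satisfies $c'b=0$. For $c=e_2-\beta e_1$, some shock moves the second variable by $\beta$ times its effect on the first. The set $V_C$ consists of the pairs $(\Sigma,\kappa_4)$ fixed by a reflection $I-2br'$ with $r'b=1$ and $c'b=0$.

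To test that some row $r'$ of $A$ satisfies $r'c=0$, replace $c'b=0$ by $r'c=0$. This covers the slope of a structural equation. We use $V_C$ for either version. Because shocks are unlabelled, inverting the test gives one set that covers the coefficient of any given shock.

**Specification with skewness.** Here $\mu=(\Sigma,\kappa_3,\kappa_4)$. The set $V_{S3}$ imposes the conditions of $V_S$ and also requires the third cumulant tensor of the same $gY$ to be diagonal.

In each case $\hat\mu_n$ collects the sample cumulants, and $\hat\Omega_n$ is their delta-method covariance evaluated at the empirical distribution. Denote the statistics (5) by $J_n^S$, $J_n^C$ and $J_n^{S3}$. Minimizing over the unrestricted cumulants shows that each is a continuously updated overidentification statistic in the restricted ones. Define

$$k_S=\binom{K+3}{4}-K^2,\qquad k_C=\binom{K+1}{3}+1,$$

$$k_{S3}=k_S+\binom{K+2}{3}-K+\frac{K(K-1)}8 .$$

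These are the textbook counts, apart from the last term of $k_{S3}$.

### 3.2 Uniform validity

**Assumption 2.** The shock distributions belong to a weakly closed class $\mathcal F$. For some $\delta>0$ and $C<\infty$, every law in $\mathcal F$:

1. has mean zero, variance one, and absolute moment of order $8+\delta$ at most $C$;
2. has at least five support points;
3. is standard normal if its fourth cumulant is zero.

For $J^{S3}_n$, part 3 is needed only for laws whose third cumulant is also zero.

Part 3 does not keep any shock away from the normal law. It ensures that the cumulants fail to identify $A$ only where the distribution itself does. The assumption holds for the class of all infinitely divisible laws satisfying part 1, including skewed ones, since their fourth cumulant is the fourth moment of the Lévy measure. It also holds for all Gaussian scale mixtures satisfying part 1. One may add any weakly closed set of laws that satisfy parts 1 and 2 and have nonzero excess kurtosis.

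**Theorem 4.** *Under Assumption 2, for each $j\in\{S,C,S3\}$,*
$$\limsup_{n\to\infty}\ \sup\ \mathbb P(J_n^j>q_{k_j})\le a.$$
*The supremum is over all shock laws in $\mathcal F^K$ and all invertible $A$ satisfying the null hypothesis. If $\mathcal F$ contains $K$ laws with distinct nonzero fourth cumulants, equality holds for $j=S$ and $j=C$.*

Any number of shocks may be Gaussian, and the others may approach the normal law at different rates. No pre-test or tuning parameter is involved. The table compares $k_j$ with the number of moment conditions, in parentheses, which is what full projection uses.

| | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| Specification | 1 (3) | 6 (12) | 19 (31) |
| One coefficient | 2 (3) | 5 (8) | 11 (16) |
| Specification with skewness | 3.25 (5) | 13.75 (19) | 36.5 (47) |

The theorem concerns minimized statistics. It does not cover Wald statistics or differences of two $J$ statistics, which over-reject in the simulations of Lee and Mesters (2020).

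The fractional term comes from the following finite-sample result.

**Proposition 2.** *Let $W=\operatorname{Sym}^3(\mathbb R^\gamma)\oplus E$ be an orthogonal sum. The first summand has the Frobenius norm, and $E$ is any orthogonal representation of $O(\gamma)$. Let $D$ be the sum of the diagonal third-order tensors and the vectors of $E$ fixed by all sign changes. Then*
$$\operatorname{df}(O(\gamma)\cdot D)\le\dim W-\dim D-\frac34\binom\gamma2 .$$

Fractional values do occur. Take $\gamma=2$ and $E=\{0\}$. The space of binary cubics splits into two planes on which rotations act with frequencies one and three. If $\rho_1$ and $\rho_3$ are the norms of the two components, the null set is $\rho_1=\sqrt3\rho_3$, and

$$\tfrac12\Delta d_V^2=2-\frac{\sqrt3}4\Big(\frac{\rho_1}{\rho_3}+\frac{\rho_3}{\rho_1}\Big).$$

Hence $\operatorname{df}(V)=2-\sqrt3/2\approx1.13$. The codimension is $1$, Proposition 2 gives $1.25$, and projection uses $2$.

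### 3.3 Covariates and dynamics

Suppose that we observe $(X_i,M_i)$ with
$$X_i=b_0+BM_i+A^{-1}\epsilon_i .$$
Taking $M_i$ to be lags of $X_i$ gives a structural VAR.

**Corollary 1.** *Let the $\epsilon_i$ be i.i.d., with independent components satisfying Assumption 2. Suppose that:*

1. *$\epsilon_i$ is independent of $(M_1,\dots,M_i,\epsilon_1,\dots,\epsilon_{i-1})$;*
2. *$\sup_i\mathbb E|M_i|^8$ is bounded uniformly over the model;*
3. *the inverse sample covariance of the $M_i$ is bounded in probability, uniformly over the model.*

*Then the size bounds of Theorem 4 hold for the statistics computed from least squares residuals.*

## 4 Conclusion

The Laplacian of the squared distance to a null set determines which noncentral chi-squared laws bound its Gaussian likelihood ratio statistic. For symmetry hypotheses it gives the textbook degrees of freedom at every strength of identification. This yields uniformly valid specification tests and single-coefficient confidence sets for non-Gaussian simultaneous equations under Assumption 2.

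The tests are of Anderson–Rubin type, and we make no efficiency claim for them. They do not use the symmetric co-kurtosis restrictions. We also do not know whether the term $K(K-1)/8$ is needed for size control alone.

## Appendix A: Proofs for Section 2

We use Alexandrov's theorem (Evans and Gariepy, 1992, Sections 6.3–6.4). A concave function has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a negative semidefinite matrix measure, whose absolutely continuous part is the Hessian in that expansion.

Apply this to $d_V^2-|x|^2$. It follows that $\operatorname{df}(V)\le k$ if and only if $\Delta d_V^2\le2k$ in the sense of distributions. Where $d_V^2$ is differentiable, the nearest point $\pi(x)\in V$ is unique and $\nabla d_V^2(x)=2(x-\pi(x))$.

**Proof of Theorem 1.** Put $f=d_V^2$, so that $|\nabla f|^2=4f$ almost everywhere.

If (3) holds, integration over $t$ gives $\mathbb Ef(\mu+\sigma Z)-f(\mu)\le k\sigma^2$. Integrate against a nonnegative test function of $\mu$, divide by $\sigma^2$, and let $\sigma\to0$. This gives $\Delta f\le2k$.

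Conversely, suppose that $\Delta f\le2k$. Then

$$-\tfrac12\int\nabla f\cdot\nabla\zeta\le k\int\zeta \tag{6}$$

for smooth, compactly supported $\zeta\ge0$. Since $\nabla f$ grows at most linearly, truncation and mollification extend (6) to locally Lipschitz $\zeta\ge0$ for which $\zeta$ and $\nabla\zeta$ have Gaussian decay.

Let $h$ be smooth and nondecreasing, with compactly supported derivative. For $y\ge0$ define
$$u(t,y)=\mathbb E\,h\big(t\chi^2_k(y/t)\big),\qquad u(0,y)=h(y).$$
This is the semigroup of the squared Bessel process of dimension $k$ applied to $h$. It therefore satisfies $u_t=2yu_{yy}+ku_y$ (Revuz and Yor, 1999, Chapter XI). Differentiating the Poisson mixture representation of the noncentral law gives
$$u_y=\mathbb E\,h'\big(t\chi^2_{k+2}(y/t)\big)\ge0,\qquad u_{yy}=\mathbb E\,h''\big(t\chi^2_{k+4}(y/t)\big).$$
Both derivatives are bounded.

Let $p_s$ be the density of $\mathcal N(\mu,sI)$, and set $F(s)=\int u(\sigma^2-s,f)\,p_s$ for $0<s<\sigma^2$. Put $\zeta=u_y(\sigma^2-s,f)\,p_s$. The heat equation, integration by parts and (6) give

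$$\begin{aligned}
F'(s)&=-\int u_tp_s-\tfrac12\int u_y\nabla f\cdot\nabla p_s\\
&=-\int u_tp_s+\tfrac12\int u_{yy}|\nabla f|^2p_s-\tfrac12\int\nabla f\cdot\nabla\zeta\\
&\le\int(-u_t+2fu_{yy}+ku_y)\,p_s=0.
\end{aligned}$$

Comparing the limits at the two endpoints yields $\mathbb Eh(f(\mu+\sigma Z))\le u(\sigma^2,f(\mu))$. Let $h$ increase to the indicator of an open half-line to obtain (3). □

**Proof of Proposition 1.** *Part 1.* Let $v$ be the given point and $w$ a small normal vector. Let $\lambda_i$ be the eigenvalues of the second fundamental form paired with $w$. The Hessian of $d_V^2/2$ at $v+w$ has $k$ eigenvalues equal to one, and the others are $-\lambda_i/(1-\lambda_i)$ (Ambrosio and Soner, 1996, Section 3). Its trace is $k-\langle\mathbf h,w\rangle+O(|w|^2)$, where $\mathbf h$ is the mean curvature vector. Both claims follow because the trace is continuous near $v$.

*Part 2.* Take $x$ at which $d_V^2/2$ has a second-order expansion, with Hessian $M\preceq I$. Put $v=\pi(x)$ and $w=x-v$. For $\varepsilon>0$, let
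$$M_\varepsilon=M-\varepsilon I,\qquad B=M_\varepsilon(I-M_\varepsilon)^{-1}.$$
Suppose that $v+z\in V$, with $z\ne0$ small, and put $y=(I-M_\varepsilon)^{-1}z$. Then
$$\tfrac12|w|^2+\langle w,y\rangle+\tfrac12y'M_\varepsilon y<\tfrac12d_V^2(x+y)\le\tfrac12|w+y-z|^2 .$$
Rearranging gives $\varphi(z):=\langle w,z\rangle+\frac12z'Bz<0$. Thus $\varphi$ has a strict local maximum on $V-v$ at zero.

Suppose the $m$ smallest eigenvalues of $B$ had a positive sum. Let $\eta$ be smooth and nondecreasing, zero on $(-\infty,-\delta]$ and positive elsewhere. Along any $m$-plane $\Pi$, the field $\eta(\varphi)\nabla\varphi$ has divergence
$$\eta'(\varphi)|\nabla_\Pi\varphi|^2+\eta(\varphi)\operatorname{tr}_\Pi B .$$
This is nonnegative, and positive near zero. For small $\delta$, the field vanishes near the intersection of $V-v$ with a small annulus, so it can be cut off there. This contradicts stationarity.

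The map $t\mapsto t/(1-t)$ is increasing and at least $t$ on $(-\infty,1)$. Hence the $m$ smallest eigenvalues of $M_\varepsilon$ have a nonpositive sum. The others are at most one. Letting $\varepsilon\to0$ gives $\operatorname{tr}M\le\dim W-m$.

The last assertion follows from Theorem 1, since a properly embedded minimal submanifold defines a stationary varifold. □

The next lemma applies to the orbit of an arbitrary subspace.

**Lemma 1.** *Let a compact Lie group $G$ act orthogonally on $W$. Let $D$ be a subspace with orthogonal projection $P$, and put $Q=I-P$ and $V=G\cdot D$. There is a $G$-invariant open set $\mathcal O$ of full measure on which $d_V^2$ is smooth. If $x\in\mathcal O$, $v=\pi(x)\in D$ and $w=x-v$, then:*

1. *Every $L\in\mathfrak g$ with $Lv=0$ satisfies $LD\subset\mathfrak gv$.*
2. *If $L_1,\dots,L_p\in\mathfrak g$ are such that the $L_iv$ are orthonormal and orthogonal to $D$, then for every real $\theta$,*

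$$\tfrac12\Delta d_V^2(x)\le\dim D^\perp-2\theta p+\theta^2\sum_{i=1}^p\big(1-\langle w,L_i^2v\rangle-|PL_iw|^2\big). \tag{7}$$

By invariance, it suffices to bound $\Delta d_V^2$ at such points $x$ in order to bound $\operatorname{df}(V)$.

*Proof.* Compact linear groups are real algebraic (Onishchik and Vinberg, 1990). Hence $d_V^2$ and $x\mapsto\dim\mathfrak g\pi(x)$ are semialgebraic. A semialgebraic function is smooth off a closed null set (Bochnak, Coste and Roy, 1998, Chapter 9). Let $\mathcal O$ be the set of points near which the first function is smooth and the second is constant. For $x$ as in the statement, $v=Px$ and $w=Qx$.

For part 1, note that $d_V^2\le|Q\,\cdot\,|^2$, with equality at $x$. The derivative $\pi'(x)=I-\frac12\nabla^2d_V^2(x)$ is therefore symmetric and satisfies $\pi'(x)\succeq P$. So its range contains $D$. By constant rank, $L$ extends to a smooth map $y\mapsto L(y)\in\mathfrak g$ with $L(y)\pi(y)=0$ near $x$. Differentiating at $x$ shows that $L$ maps the range of $\pi'(x)$ into $\mathfrak gv$.

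For part 2, put $\xi=\xi(y)=\theta\sum_i\langle L_iv,y\rangle L_i$. Then
$$d_V^2(x+y)\le|Qe^{-\xi}(x+y)|^2,$$
with equality at $y=0$. The quadratic term in $y$ on the right is
$$|Q(y-\xi x)|^2+\langle w,\xi^2x-2\xi y\rangle .$$
Since $\xi$ is skew-symmetric and $P\xi v=0$, this equals
$$|Qy|^2-2\langle y,\xi v\rangle+2\langle y,P\xi w\rangle+|\xi v|^2-\langle w,\xi^2v\rangle-|P\xi w|^2 .$$
Take the trace in an orthonormal basis that contains the $L_iv$. The third term contributes zero, because $L_iv\perp D$. The other terms give (7). □

**Lemma 2.** *In the setting of (4), let $v\in D$, $T=\mathfrak gv$ and $\mathfrak g_v=\{L\in\mathfrak g:Lv=0\}$. If $S$ is an $H$-invariant complement of $T$ in $W$, then*
$$\dim W-k\le\dim T+\max_{s\in S^H}\dim(S^H+\mathfrak g_vs).$$

*Proof.* Choose an $H$-invariant complement $\mathfrak m$ of $\mathfrak g_v$ in $\mathfrak g$, and write $\mathfrak m=\mathfrak m^H\oplus\mathfrak m'$. Then $D=T^H\oplus S^H$ and $T^H=\mathfrak m^Hv$. By the inverse function theorem, the points $e^L(v+s)$, with $L\in\mathfrak m^H$ and $s\in S^H$, cover a neighbourhood of $v$ in $D$.

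The function $y\mapsto\dim(D+\mathfrak gy)$ attains its maximum on a dense subset of $D$, and it is invariant under these $e^L$. The maximum is therefore attained at some $v+s$. Finally,
$$D+\mathfrak g(v+s)=T^H+\mathfrak m'(v+s)+(S^H+\mathfrak g_vs),$$
and $\dim T^H+\dim\mathfrak m'=\dim T$. □

**Proof of Theorem 2.** The set $V$ is semialgebraic of codimension $k$, so Proposition 1 gives $\operatorname{df}(V)\ge k$. For the upper bound, replace $G$ by its image in $O(W)$, and take $x$, $v$ and $w$ as in Lemma 1.

We first show that $v$ attains the maximum in (4). The space $S=(\mathfrak gv)^\perp$ is invariant under $H$ and under $\mathfrak g_v$. Part 1 of Lemma 1 gives $\mathfrak g_vS^H\subset S\cap\mathfrak gv=\{0\}$. Lemma 2 then gives
$$\dim W-k\le\dim\mathfrak gv+\dim S^H=\dim(D+\mathfrak gv).$$

Let $\mathfrak n$ be the orthogonal complement of $\mathfrak g_v+\mathfrak g^H$ in $\mathfrak g$, for the trace inner product. It is invariant under conjugation by $H$ and has no nonzero fixed element. Since $P$ is averaging over $H$, we have $PLv=0$ for all $L\in\mathfrak n$. The map $L\mapsto Lv$ is injective on $\mathfrak n$, and $D+\mathfrak gv=D\oplus\mathfrak nv$. Hence $p:=\dim\mathfrak n=\dim D^\perp-k$.

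Choose a basis $L_1,\dots,L_p$ of $\mathfrak n$ that is orthonormal for the inner product $\langle Lv,\tilde Lv\rangle$. This inner product is $H$-invariant, and $\sum_iL_i^2$ does not depend on the orthonormal basis. So $\sum_iL_i^2$ commutes with $H$. It follows that $\sum_iL_i^2v$ lies in $D$ and is orthogonal to $w$. With $\theta=1$, inequality (7) gives $\frac12\Delta d_V^2(x)\le\dim D^\perp-p=k$. □

The following lemma reduces the asymptotic problem to a Gaussian one. It does not require $\sqrt n(\mu_n-\mu_0)$ to converge.

**Lemma 3.** *Let $D$ be any subspace, let $V\supset G\cdot D$, and let part 1 of Assumption 1 hold. Put $T=\mathfrak g\mu_0$, and let $G_0\subset G$ be a compact subgroup fixing $\mu_0$. Suppose that:*

*(a) $T$ has a $G_0$-invariant complement $S$ with $D=(D\cap T)\oplus(D\cap S)$;*

*(b) every element of $D\cap T$ equals $L\mu_0$ for some $L\in\mathfrak g$ with $LD\subset D$.*

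*Let $\mathcal C=T+G_0\cdot D$. If $k>0$ and $\operatorname{df}(\mathcal C)\le k$ for the inner product $\Omega^{-1}$, then $\limsup_n\mathbb P(J_n>q_k)\le a$.*

*Proof.* By (b), there is a linear map $t\mapsto L_t$ from $T$ to $\mathfrak g$ with $L_t\mu_0=t$, and with $L_tD\subset D$ whenever $t\in D$. Define
$$\Phi(t+s)=e^{L_t}(\mu_0+s),\qquad t\in T,\ s\in S.$$
Then $\Phi(0)=\mu_0$ and $\Phi'(0)=I$. By (a), $\mathcal C=T+G_0\cdot(D\cap S)$ is a closed cone, $\Phi(\mathcal C)\subset V$, and $\Phi(D)\subset D$. The inverse function theorem, applied within $D$, shows that $x_n=\Phi^{-1}(\mu_n)$ lies in $D\subset\mathcal C$ for large $n$.

With probability tending to one, $\hat x_n=\Phi^{-1}(\hat\mu_n)$ is defined. The delta method gives $Z_n=\sqrt n(\hat x_n-x_n)\rightsquigarrow\mathcal N(0,\Omega)$. Any point of $\mathcal C$ nearest to $\hat x_n$ tends to zero in probability. Using its image under $\Phi$ in (5) gives
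$$J_n\le(1+o_P(1))\,n\,d_{\mathcal C}^2(\hat x_n)=(1+o_P(1))\,d_{\mathcal C}^2(\sqrt nx_n+Z_n).$$
By Skorokhod's representation and the Lipschitz property of $d_{\mathcal C}$, replacing $Z_n$ by an exact $\mathcal N(0,\Omega)$ vector changes the last distance by $o_P(1)$. Since $\sqrt nx_n\in\mathcal C$, Theorem 1 applies for every $n$. Continuity of the $\chi^2_k$ law completes the proof. □

**Proof of Theorem 3.** Choose a $G_*$-invariant complement $S$ of $T=\mathfrak g\mu_0$. Since $H\subset G_*$, we have $D=T^H\oplus S^H$ and $T^H=\mathfrak g^H\mu_0$. Conditions (a) and (b) of Lemma 3 follow.

The distance to $\mathcal C$ depends only on the class of a point in $W/T\cong S$, and the quotient norm is $G_0$-invariant. The subspace $S_1=S^{H_1}$ is $G_0$-invariant, and $S_1^{H_0}=S^H$. The Lie algebra of $G_0$ is $\mathfrak g_{\mu_0}$. Theorem 2 in $S_1$, together with (2), gives
$$\operatorname{df}(\mathcal C)=\dim S-\max_{s\in S^H}\dim(S^H+\mathfrak g_{\mu_0}s).$$
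This is at most $k$ by Lemma 2, so Lemma 3 applies. The size statement follows by taking a subsequence along which the rejection probabilities converge to the asymptotic size. □

## Appendix B: Proofs for Section 3

**Proof of Proposition 2.** For $\gamma\le1$ the null set is $D$, so assume $\gamma\ge2$. For $i<j$, let $L_{ij}$ generate the rotations of the $(i,j)$ plane. Identify symmetric tensors with polynomials.

The third-order part of $L_{ij}D$ is the span of $x_i^2x_j$ and $x_ix_j^2$. On its $E$ part, a sign change $h$ acts as multiplication by $h_ih_j$. The spaces $L_{ij}D$ are therefore nonzero, mutually orthogonal, and orthogonal to $D$.

Take $x$, $v$ and $w$ as in Lemma 1. If $L_{ij}v=0$, then $\mathfrak gv\perp L_{ij}D$. Part 1 of that lemma would then force $L_{ij}D=\{0\}$, which is false. So (7) applies to the $p=\binom\gamma2$ elements $L_{ij}/|L_{ij}v|$.

Fix $L=L_{ij}$. Since $L^2$ commutes with sign changes, the $E$ part of $L^2v$ lies in $D$. For the third-order part, use the orthonormal vectors $f_l=\binom3l^{1/2}x_i^{3-l}x_j^l$, for $l=0,\dots,3$. They satisfy
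$$Lf_0=\sqrt3f_1,\quad Lf_1=2f_2-\sqrt3f_0,\quad Lf_2=\sqrt3f_3-2f_1,\quad Lf_3=-\sqrt3f_2 .$$
Let $\tilde w$ be the projection of $w$ on the span of $f_1$ and $f_2$. These identities show that $QL^2v$ lies in that span, that $|QL^2v|\le2|Lv|$, and that $|PLw|^2\ge3|\tilde w|^2$. Hence
$$-\langle w,L^2v\rangle-|PLw|^2\le2|\tilde w|\,|Lv|-3|\tilde w|^2\le\tfrac13|Lv|^2 .$$
Each summand in (7) is thus at most $4/3$. Taking $\theta=3/4$ gives the bound $\dim D^\perp-3p/4$. □

**Proof of Theorem 4.** Take any sequence of null distributions, with matrices $A_n$. It suffices to prove the bound along a subsequence.

*Step 1: The limit.* The estimators $\hat\mu_n$ and $\hat\Omega_n$ are equivariant under $GL(K)$. We may therefore replace the data by $A_nY_i=\epsilon_i$, and transform $c$ accordingly.

The class $\mathcal F$ is weakly compact. Along a subsequence, the shock laws converge to laws in $\mathcal F$, and their moments up to order eight converge too. The Lyapunov central limit theorem, the delta method and uniform integrability give the convergences in part 1 of Assumption 1.

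The influence function of a cumulant is a polynomial whose highest-degree term is the corresponding monomial. These polynomials are linearly independent under a product law with at least five support points in each coordinate. Hence $\Omega\succ0$.

The limit $\mu_0$ has identity covariance and diagonal higher cumulants $\kappa_{3j}$ and $\kappa_{4j}$. Let $\mathcal I$ index the limiting shocks for which all higher cumulants used by the test vanish, and put $\gamma=|\mathcal I|$. These shocks are Gaussian by Assumption 2. The orthogonal group $O(\mathcal I)$ of their coordinates therefore preserves both $\mu_0$ and $\Omega$.

For a matrix $L=(l_{ij})$ and $i\ne j$, the entries of $L\mu_0$ with indices $(i,j)$, $(i,j,j)$ and $(i,j,j,j)$ are

$$l_{ij}+l_{ji},\qquad l_{ij}\kappa_{3j},\qquad l_{ij}\kappa_{4j}. \tag{8}$$

The entry $(i,i)$ is $2l_{ii}$. So the kernel of $L\mapsto L\mu_0$ is the Lie algebra of $O(\mathcal I)$. The stabilizer of $\mu_0$ is a closed subgroup of $O(K)$, and it contains $O(\mathcal I)$ as an open subgroup.

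*Step 2: The specification test.* Take $G=GL(K)$, and let $H$ be the group of sign changes, so that $V_S=G\cdot W^H$. Let $H_0$ and $H_1$ be the sign changes inside and outside $\mathcal I$. Assumption 1 holds with $G_0=O(\mathcal I)$.

The codimension of $D$ is $\binom{K+3}4-K$. Diagonal matrices preserve $D$. By (8), the $K(K-1)$ off-diagonal directions are independent modulo $D$ when all $\kappa_{4j}$ are nonzero. Thus (4) gives $k=k_S$, and Theorem 3 applies.

*Step 3: The coefficient test.* Relabel the shocks so that the first satisfies the restriction. The transformed vector $c_n$, scaled to unit length, is then orthogonal to $e_1$. Along a subsequence, $c_n\to c_0$. Apply orthogonal matrices $O_n\to I$ with $O_ne_1=e_1$ and $O_nc_n=c_0$ to the data. This makes the restriction vector constant and leaves $\mu_0$ and $\Omega$ unchanged.

Take $G=\{g:c_0'g=c_0'\}$ for the column hypothesis and $G=\{g:gc_0=c_0\}$ for the row hypothesis. Let $H$ be generated by $I-2e_1e_1'$. Then $H\subset G$, $\mu_n\in D$ and $G\cdot D\subset V_C$. Put $G_0=O(\mathcal I)\cap G$. If $1\in\mathcal I$, then $H\subset G_0$. Otherwise $H$ commutes with $G_0$. In both cases Assumption 1 holds.

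The codimension of $D$ is $2(K-1)+\binom{K+1}3$. A complement of $\mathfrak g^H$ in $\mathfrak g$ consists of the matrices $be_1'+e_1r'$ with $b,r\perp e_1$, subject to one linear restriction. It has dimension $2K-3$. By (8), it acts injectively modulo $D$ at $(I,e_1^{\otimes4})$. Thus $k=k_C$, and Theorem 3 applies.

*Step 4: Skewness.* Take $G=GL(K)$ and $G_0=O(\mathcal I)$. Let $D$ consist of the triples with diagonal $\Sigma$, diagonal $\kappa_3$ and sign-invariant $\kappa_4$. Write $W=W_a\oplus W_b$, where $W_a$ holds the third cumulants with all indices in $\mathcal I$, and $W_b$ holds all other coordinates.

We first compute the metric on $W_a$. The influence function of the cumulant with multi-index $\nu$ is the polynomial $\psi_\nu$ defined by the formal expansion
$$\frac{e^{t'x}}{\mathbb Ee^{t'\epsilon}}=\sum_\nu\psi_\nu(x)\frac{t^\nu}{\nu!}.$$
Differentiating in $x$ and taking expectations gives $\mathbb E\,\partial^\omega\psi_\nu(\epsilon)=\nu!\,\mathbf 1\{\omega=\nu\}$. If $\omega$ is supported in $\mathcal I$, then $\psi_\omega$ is a Hermite polynomial. Gaussian integration by parts then gives
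$$\mathbb E\,\psi_\omega\psi_\nu=\mathbb E\,\partial^\omega\psi_\nu=\nu!\,\mathbf 1\{\omega=\nu\}.$$
So $W_a$ and $W_b$ are orthogonal for $\Omega^{-1}$, and the norm on $W_a$ is a multiple of the Frobenius norm.

Let $E_0\subset W_b$ consist of the triples in which $\Sigma$ and $\kappa_4$ are fixed by $H_1$, and $\kappa_3$ is diagonal with support outside $\mathcal I$. Here $H_0$ and $H_1$ are as in Step 2. The space $E_0$ is $G_0$-invariant, and $D=D_a\oplus E_0^{H_0}$, where $D_a$ is the diagonal part of $W_a$. Also $T=\mathfrak g\mu_0\subset W_b$, because $\kappa_{3j}=0$ for $j\in\mathcal I$.

Let $S$ be the sum of $W_a$, an invariant complement of $T\cap E_0$ in $E_0$, and an invariant complement of $T+E_0$ in $W_b$. Then condition (a) of Lemma 3 holds. By (8), $D\cap T=\{L\mu_0:L\text{ diagonal}\}$. This gives condition (b), and also
$$\dim(D+T)=\dim D+K(K-1)-\binom\gamma2 .$$

Let $E$ be the image of $E_0$ in $W/T$. Averaging over $H_0$ shows that $E^{H_0}$ is the image of $E_0^{H_0}$. The image of $\mathcal C$ is therefore the cone of Proposition 2 in $W_a\oplus E$. That proposition and (2) give

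$$\begin{aligned}\operatorname{df}(\mathcal C)&\le\dim W-\dim(D+T)-\frac34\binom\gamma2\\&=\dim W-\dim D-K(K-1)+\frac14\binom\gamma2\ \le\ k_{S3}.\end{aligned}$$

Lemma 3 gives the size bound.

*Step 5: Equality.* Fix shock laws with distinct nonzero fourth cumulants. An orthogonal matrix that fixes $\sum_j\kappa_{4j}x_j^4$ also fixes its Laplacian $12\sum_j\kappa_{4j}x_j^2$, so it is a sign change. For the coefficient test, choose $A$ so that exactly one shock satisfies the restriction.

Consider null points converging to $\mu_0$. The reflections that define them preserve covariance matrices tending to $I$, so they are bounded. Their limits fix $\mu_0$, so they are the true reflections. By the injectivity found in Steps 2 and 3, the null set near $\mu_0$ is a smooth submanifold of codimension $k_S$ or $k_C$. The usual minimum distance expansion then gives the corresponding $\chi^2$ limit, and the rejection probability tends to $a$. □

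**Proof of Corollary 1.** Work along an arbitrary sequence of models, and write bars for sample means. For a polynomial $h$ of degree at most three, the variables $(h(\epsilon_i)-\mathbb Eh(\epsilon_i))M_i$ are martingale differences with bounded variance. Hence

$$\frac1n\sum_ih(\epsilon_i)(M_i-\bar M)=O_P(n^{-1/2}). \tag{9}$$

The residuals, multiplied by $A$, are $\epsilon_i-\bar\epsilon-U_n(M_i-\bar M)$. By (9) and condition 3, $U_n=O_P(n^{-1/2})$.

Expand a residual sample moment of order at most four around $\epsilon_i-\bar\epsilon$. The linear term is $O_P(n^{-1})$ by (9), and the remainder is $O_P(n^{-1})$ by the moment bounds. The empirical $L^8$ norm of $U_n(M_i-\bar M)$ is $O_P(n^{-1/2})$, so sample moments of order at most eight change by $o_P(1)$.

Thus $\hat\mu_n$ changes by $o_P(n^{-1/2})$ and $\hat\Omega_n$ by $o_P(1)$. Steps 1–4 of the proof of Theorem 4 apply unchanged. □
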